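# Geometric Collaborative Filtering with Independent Clicks: Sharp Convergence and the Cost of Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric collaborative filtering represents a user as a cloud of clicked items and compares users by Wasserstein distance. Its convergence analysis rests on a second Wasserstein distance, between the population and $n$ training users. We determine this distance when each user makes $m$ independent clicks from a common taste distribution on $[0,1]^k$, $k\ge2$. For every taste it equals, up to an explicit error, the cost of redrawing a user's clicks within a grid of about $\log n$ cells. For fixed $k\ge3$ and a fixed taste with a density, $e^{o(m)}$ users are no better than one to first order. For the uniform taste in the plane and $R=1+\log n=o(m)$, the distance is asymptotic to $c_*\sqrt{2\log(m/R)/m}$, where $c_*$ is the recently established Ajtai–Komlós–Tusnády constant. As a by-product, the uniform planar matching cost falls below a fraction $\theta\in(0,1)$ of its mean with probability $\exp(-m^{1-\theta^2+o(1)})$. For the same planar taste, we find the first-order trade-off between reconstruction loss and generalization error at information rate $o(m)$. Zero error costs a factor $\sqrt2$ in loss, and models that asymptotically minimize the loss have error tending to one.

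## 1 Introduction

Item metadata tells a recommender that two different clicks can mean almost the same thing. Optimal transport turns this into a distance between users, which serves as the reconstruction loss of SinkhornCF [13] and of the GeoCF algorithm of Husain and Monteil [11]. The latter work also defines a generalization error in total variation and proposes a bound on it with a convergence term $An^{-1/d^*}$, where $d^*$ is the intrinsic dimension of the population.

That term estimates the Wasserstein distance between the population and the training set. The estimate is an asymptotic one, as $n\to\infty$ with everything else fixed [16]. A user with $m$ clicks in a $k$-dimensional embedding has $mk$ degrees of freedom, however, so $n^{-1/d^*}$ stays near one until $n$ is exponential in $m$. One might hope for much faster convergence at smaller $n$, particularly when users have similar tastes. This leads us to ask: *how much do $n$ users reveal about the population in this geometry, and does a small geometric loss lead to a small generalization error?*

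We answer both parts for users whose clicks are independent draws from one shared taste. The key quantity is the cost of redrawing each click inside its own cell of a grid. We show that $n$ training users, or a latent code of $\log n$ nats, remove the fluctuations of a user above the scale $(\log n)^{-1/k}$ and leave the finer ones almost untouched.

For this model, with $k\ge2$, we prove the following.

- A formula for the convergence term with an explicit additive error, valid for every taste and all $m,n$. For the uniform taste it shows that $An^{-1/d^*}$, with the best $A$, is tight up to a factor depending on $k$ when $k\ge3$. In the plane it is loose by a factor of order up to $\sqrt{\log m}$.
- First-order asymptotics for the uniform planar taste when $\log n=o(m)$, and the lower-tail exponent of the planar matching cost.
- The best reconstruction loss at a given information rate and generalization error. We obtain it up to an additive error for every taste when $k\ge3$, and to first order for the uniform planar taste at rate $o(m)$.

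## 2 Preliminaries on Point-Cloud Users

We first fix the model and then review the results on random matching that surround it.

**Collaborative Filtering.** Items are points of $[0,1]^k$, $k\ge2$, with the Euclidean distance. A *taste* is a probability measure $\mu$ on this cube. It may be supported on a finite catalogue. The uniform taste is denoted $\lambda$. Following [11, Section 4], a user is a point cloud $X=\frac1m\sum_{i=1}^m\delta_{x_i}$, and $\Omega$ is the set of all such clouds. The population $P=P_\mu$ is the law of $X$ when the $x_i$ are independent with law $\mu$. The training set $\mathcal D=(X_1,\dots,X_n)$ is drawn from $P^{\otimes n}$ and has empirical law $\hat P^n$.

An algorithm $C$ maps $\mathcal D$ and a fresh user $X\sim P$ to a random reconstruction $Y\in\Omega$. Its generalization error [11, Definition 3.1] is
$$\mathcal E_{n,P}(C)=\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(Y\mid\mathcal D),P\big).$$

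**Optimal Transport and Random Matching.** For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$. The distance between users is the 1-Wasserstein distance $W(X,Y)=\|X-Y\|$. We write $\mathscr W$ for the 1-Wasserstein distance between laws on $(\Omega,W)$.

For two independent uniform clouds in the plane, Ajtai, Komlós and Tusnády [1] showed that $\mathbb EW\asymp\sqrt{\log m/m}$. Exact asymptotics are recent [3, 9]. Huang, Wang, Wu and Meng [9, Theorem 1.1] prove that there is a constant $c_*$ such that, for independent uniform points of the square,
$$\sqrt{\ell/\log \ell}\;W\Big(\tfrac1\ell\textstyle\sum_{i\le\ell}\delta_{x_i},\lambda\Big)\longrightarrow c_* \tag{1}$$
almost surely. The means have the same limit by the bounded differences inequality, and $c_*>0$ by [1]. Our results for the uniform planar taste take (1) as an input.

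These works describe a typical pair of clouds. We need the closest of as many as $e^{o(m)}$ pairs, which is a question about the lower tail of $W$. For a fixed relative deviation, the usual bounded differences argument [4, 15] gives only $m^{-c}$ in the plane and $\exp(-cm^{1-2/k})$ for $k\ge3$.

The closest work on $\mathscr W$ is by Catalano and Lavenant [6], who show that empirical laws of a Dirichlet process converge more slowly than any power of $n$. Their upper and lower bounds do not match. Koliander, Schuhmacher and Hlawatsch [12] bound the rate–distortion function of point processes by Shannon-type arguments. For Gaussian measures, the link between small balls, quantization and random codebooks is developed in [7]. Under squared error, preserving the source law is known to cost a factor two in distortion [5, 17]. We know of no earlier joint asymptotics in $m$ and $n$ for the quantities below.

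## 3 Convergence for Point-Cloud Users

The rate in [11, Theorem 3.5] enters through the following quantity. We study it directly and do not use that theorem, whose proof applies Pinsker's inequality without the square.

**Definition 3.1 (Sampling Error).** $\mathsf D_n=\mathbb E\,\mathscr W(P,\hat P^n)$.

We compare it with a quantity that involves no training set. Let $\mathcal Q_j$ be the partition of the cube into $N_j=2^{jk}$ dyadic cells, and let $\mu_Q$ be $\mu$ conditioned on the cell $Q$.

**Definition 3.2 (Resampling Cost).** Draw $X\sim P$. Form $X'$ by replacing each click, independently, with a draw from $\mu_Q$, where $Q\in\mathcal Q_j$ is the cell containing it. Set $\tau_j=\mathbb EW(X,X')$. For $R\ge1$, let $j(R)$ be the largest $j$ with $N_j\le R$, and put
$$\tau(R)=\tau_{j(R)},\qquad \rho(R)=\sqrt{k/m}\;R^{1/2-1/k}.$$

In particular $\tau_0=\mathsf D_1$ is the mean distance between two independent users. In this section, $R=1+\log n$ whenever $n$ appears.

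**Theorem 3.3.** *For every $k\ge2$, every taste and all $m,n\ge1$,*
$$\tau(R)-21\rho(R)\;\le\;\mathbb E\min_{i\le n}W(X,X_i)\;\le\;\mathsf D_n\;\le\;\tau(R)+18\rho(R).$$

*Proof.* (Sketch; see Appendix A.2.) Condition two independent users on their cell counts. Their difference then contains a symmetric part whose norm the remaining clicks cannot reduce on average. Each click is also confined to a small cell, so concentration is strong enough for a maximum over $n$ users. For the upper bound, we round the counts at all coarser levels to get a label of $O(N_j)$ nats, and send each user to a training user with the same label. ∎

For $k\ge3$ the coarse scales contribute little to the matching cost, so removing them gains little.

**Corollary 3.4.** *Let $k\ge3$. For every taste and all $m,n$,*
$$0\le \mathsf D_1-\mathsf D_n\le35\rho(R).$$
*If $\mu$ is fixed and not singular with respect to Lebesgue measure, then $\mathsf D_n/\mathsf D_1\to1$ whenever $m\to\infty$ and $\log n=o(m)$. Moreover, for every taste and every $t\ge1$, two independent users satisfy $\Pr\big(W<\tau_0-25\rho(t)\big)\le3e^{-t}$.*

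For non-singular tastes, the last bound gives probability $e^{-cm}$ for any fixed relative deviation below the mean. In the plane all scales contribute equally, and training users help much earlier.

**Theorem 3.5.** *Let $k=2$ and $\mu=\lambda$, and put $\sigma(R)=c_*\sqrt{\log(m/R)/m}$. As $m/R\to\infty$,*
$$\mathsf D_n=(\sqrt2+o(1))\,\sigma(R).$$
*For each fixed $\theta\in(0,1)$, two independent users satisfy, as $m\to\infty$,*
$$\Pr\big(W\le\theta\,\mathbb EW\big)=\exp\big(-m^{1-\theta^2+o(1)}\big).$$

*Proof.* (Sketch; see Appendix A.3.) Here $\rho=\sqrt{2/m}$ is negligible, so it remains to evaluate $\tau$. Matching within cells gives an upper bound. For the lower bound, each cell has a nearly optimal dual potential of small amplitude, and these potentials can be glued together. ∎

Thus $\exp(m^\alpha)$ users, $0<\alpha<1$, multiply the sampling error by $\sqrt{1-\alpha}+o(1)$. Adding the range $\log n\gtrsim m$ gives the whole curve.

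**Theorem 3.6.** *Let $\mu=\lambda$. For all $m\ge2$ and $n\ge1$, with constants depending only on $k$,*
$$\mathsf D_n\asymp m^{-1/k}\,n^{-1/(mk)}\times\begin{cases}\sqrt{\log(2+m/R)},&k=2,\\ 1,&k\ge3.\end{cases}$$

In this setting $d^*=mk$. The smallest $A$ for which $\mathsf D_n\le An^{-1/d^*}$ holds for all $n$ is therefore of order $\mathsf D_1$. For $k\ge3$ the resulting bound has the right order at every $n$. For $k=2$ it is too large by a factor of order $\sqrt{\log m}$ once $\log n\ge m$.

The lower bound survives, up to a factor two, when tastes vary between users.

**Proposition 3.7.** *Let $\bar P=\int P_\mu\,\Lambda(d\mu)$ for any distribution $\Lambda$ of tastes. Every law $P'$ supported on at most $n$ users satisfies*
$$\mathscr W(\bar P,P')\ge\tfrac12\int\tau_\mu(R)\,\Lambda(d\mu)-14\rho(R),$$
*where $\tau_\mu$ is the resampling cost of $\mu$.*

## 4 GeoCF: trading reconstruction against generalization

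The population reconstruction loss of GeoCF is $\mathbb EW(X,Y)$. Copying the input gives zero loss and zero generalization error, so a comparison of the two needs a bottleneck. We use the *rate* $I(X;Y\mid\mathcal D)$. For a latent model with encoder $q$ and prior $\gamma$, the rate is at most $\mathbb E\,\mathrm{KL}(q(\cdot\mid X)\,\|\,\gamma)$, the regularizer of MultiVAE [14]. It is also at most the logarithm of the number of latent states. A bound on the rate is an assumption here, since the MMD penalty of GeoCF does not enforce one.

**Definition 4.1 (Optimal Loss).** For $R\ge1$ and $\varepsilon\in[0,1]$, let $\mathsf L^*(R,\varepsilon)$ be the infimum of $\mathbb EW(X,Y)$ over random pairs in $\Omega$ with
$$X\sim P,\qquad I(X;Y)\le R,\qquad d_{\rm TV}(\mathrm{Law}(Y),P)\le\varepsilon.$$

Since $X$ is independent of $\mathcal D$, we have $I(X;Y)\le I(X;Y\mid\mathcal D)$. By convexity, $d_{\rm TV}(\mathrm{Law}(Y),P)\le\mathcal E_{n,P}(C)$. Hence, for any $n$, an algorithm with rate at most $R$ and error at most $\varepsilon$ has loss at least $\mathsf L^*(R,\varepsilon)$.

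Let $\tau^\circ=\min_{y\in\Omega}\mathbb EW(X,y)\le\tau_0$ be the loss of the best constant recommendation.

**Theorem 4.2.**

1. *For every $k\ge2$ and every taste, $|\mathsf L^*(R,0)-\tau(R)|\le21\rho(R)$.*
2. *For every $k\ge3$ and every taste,*
$$0\le(1-\varepsilon)\tau_0+\varepsilon\tau^\circ-\mathsf L^*(R,\varepsilon)\le54\rho(R).$$
3. *For $k=2$ and $\mu=\lambda$, as $m/R\to\infty$ and uniformly in $\varepsilon\in[0,1]$,*
$$\mathsf L^*(R,\varepsilon)=\big(\sqrt2-(\sqrt2-1)\varepsilon+o(1)\big)\,\sigma(R).$$

*Proof.* (Sketch; see Appendix A.5.) Lower-tail bounds for independent pairs extend to pairs with bounded mutual information. An output distributed like a real user carries its own sampling noise in addition to that of the input. In the plane both noises are approximately Gaussian, which produces the factor $\sqrt2$. ∎

The upper bounds use knowledge of $\mu$. They are attained in the latent format of [11]: the latent variable is a finite label together with an independent seed, the decoder is deterministic, and the prior is the law of the latent variable. The population MMD penalty is then zero.

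For $k\ge3$ and a fixed non-singular taste, part 2 says that no model of rate $o(m)$ improves to first order on recommending the same items to everyone. For the uniform planar taste, part 3 says that any sequence of models of rate at most $R=o(m)$ and loss $(1+o(1))\mathsf L^*(R,1)$ has $\mathcal E_{n,P}\to1$, the worst possible value. Zero error is available at the same rate with $\sqrt2$ times the loss.

## 5 Conclusion

For users with independent clicks and a shared taste, the resampling cost describes both the convergence term of geometric collaborative filtering and its best loss at zero generalization error. For the uniform taste, this settles how far that convergence term can be improved. In the plane it also shows that, at sublinear rate, the loss and the generalization error favour different models. For $k\ge3$ we have not shown that $\tau_0-\tau^\circ$ is of order $m^{-1/k}$, so whether the same conflict occurs there remains open.

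## A Appendix

### A.1 Tools

Let $d_j=\sqrt k\,2^{-j}$ be the diameter of a cell, and let $\rho_j=d_j\sqrt{N_j/m}=\rho(N_j)$. For $j=j(R)$,
$$\rho_i\le\rho(R)\ \ (i\le j),\qquad d_j\sqrt{R/m}\le2\rho(R),\qquad 4\sum_{i\le j}\rho_i\le14\rho(R)\ \text{ if }k\ge3. \tag{2}$$
The last bound sums a geometric series of ratio at most $2^{-1/2}$. For a signed measure $\nu$, put $|\nu|_j=\sum_{Q\in\mathcal Q_j}|\nu(Q)|$. This is nondecreasing in $j$.

**Bounded differences [15].** Suppose that changing one of $r$ independent arguments changes $F$ by at most $b$. Then each of $\pm(F-\mathbb EF)$ exceeds $b\sqrt{rt/2}$ with probability at most $e^{-t}$. Together with Cauchy–Schwarz, this gives, for $X\sim P$,
$$\mathbb E|X-\mu|_j^2\le N_j/m,\qquad\Pr\Big(|X-\mu|_j>\sqrt{N_j/m}+\sqrt{2t/m}\Big)\le e^{-t}. \tag{3}$$

**Symmetry.** If $\xi$ has the same law as $-\xi$ and is independent of $\zeta$, then
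$$\mathbb E\|\xi+\zeta\|\ge\mathbb E\|\xi\|, \tag{4}$$
because $2\|\xi\|\le\|\xi+\zeta\|+\|-\xi+\zeta\|$.

**Telescoping [8, 16].** If $\zeta$ has mass zero and has one sign on each cell of $\mathcal Q_j$, then
$$\|\zeta\|\le2\sum_{i=1}^jd_i|\zeta|_i. \tag{5}$$
Indeed, for a 1-Lipschitz $f$, let $f_i$ take on each cell of $\mathcal Q_i$ the value of $f$ at its centre. Then $f_0$ is constant, $|f_i-f_{i-1}|\le d_i$ and $|f-f_j|\le d_j$. The total variation norm of $\zeta$ is $|\zeta|_j$, and (5) follows.

**Lemma A.1.** *Let $R\ge1$, and let $F\ge0$ satisfy $\mathbb P(F>\kappa\sqrt t)\le3e^{-t}$ for all $t>0$. Then $\mathbb E_{\mathbb Q}F\le2.2\kappa\sqrt R$ whenever $\mathrm{KL}(\mathbb Q\|\mathbb P)\le R$. The same bound holds for the expected maximum of at most $e^R$ variables with this tail.*

*Proof.* Integrating the tail gives $\mathbb E_{\mathbb P}\exp(F^2/2\kappa^2)\le4$. The Donsker–Varadhan inequality gives $\mathbb E_{\mathbb Q}F^2\le2\kappa^2(R+\log4)\le(2.2\kappa)^2R$. For the maximum, bound its exponential moment by the sum of the individual ones and apply Jensen's inequality. ∎

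**Fixed counts.** Fix a level $j$ and discard the cells with $\mu(Q)=0$. Let $x_{Q,i}$ and $y_{Q,i}$ be independent with law $\mu_Q$. For a vector $c$ of nonnegative integers, put
$$\xi_c=\sum_Q\sum_{i\le c_Q}(\delta_{x_{Q,i}}-\delta_{y_{Q,i}}),\qquad G(c)=\frac1m\mathbb E\|\xi_c\|.$$
The measure $\xi_c$ is symmetric. If $a=(mX(Q))_Q$ is the count vector of $X\sim P$, then
$$\tau_j=\mathbb EG(a),\qquad|G(c)-G(c')|\le\frac{d_j}m\sum_Q|c_Q-c'_Q|. \tag{6}$$

Call a pair $(X,Y)$ *$j$-free* if both marginals are $P$ and, given the two count vectors $a,b$, the clicks of both users in each cell $Q$ are independent draws from $\mu_Q$, independently across cells. Given $a,b$, we can then write
$$m(X-Y)=\xi_{a\wedge b}+\zeta, \tag{7}$$
where $\zeta$ collects the surplus clicks. The measure $\zeta$ is independent of $\xi_{a\wedge b}$, has one sign on each cell, and satisfies $\zeta(Q)=a_Q-b_Q$.

### A.2 Proof of Convergence

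**Lemma A.2 (Lower tail).** *For independent $X,Y\sim P$, every $j$ and every $t>0$,*
$$\Pr\Big(W(X,Y)<\tau_j-3\rho_j-4d_j\sqrt{t/m}\Big)\le3e^{-t}.$$

*Proof.* The pair is $j$-free, so (4) and (7) give $\mathbb E[W\mid a,b]\ge G(a\wedge b)$. Compare $a\wedge b$ with an independent copy of $a$. By (6) and (3),
$$G(a\wedge b)\ge\tau_j-d_j\Big(|X-\mu|_j+|Y-\mu|_j+\sqrt{N_j/m}\Big).$$
By (3), the right side is at least $\tau_j-3\rho_j-2d_j\sqrt{2t/m}$ outside an event of probability $2e^{-t}$.

Given $a,b$, the distance $W$ depends on $2m$ independent clicks with differences at most $d_j/m$. It therefore falls more than $d_j\sqrt{t/m}$ below its conditional mean with probability at most $e^{-t}$. Finally, $2\sqrt2+1<4$. ∎

Take $j=j(R)$ and apply Lemma A.1 to $(\tau_j-3\rho_j-W)_+$ with $\kappa=4d_j/\sqrt m$. By (2), every pair with both marginals $P$ and $I(X;Y)\le R$ satisfies
$$\mathbb E\big(\tau(R)-W(X,Y)\big)_+\le(3+17.6)\rho(R)\le21\rho(R). \tag{8}$$

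**Lemma A.3.** *Every $J$-free pair satisfies*
$$\mathbb EW(X,Y)\le\tau_J+2\sum_{i=1}^Jd_i\,\mathbb E|X-Y|_i.$$
*Consequently, for $j\le J$,*
$$\tau_j\le\tau_J+4\sum_{i=j+1}^J\rho_i. \tag{9}$$

*Proof.* In (7), bound $\|\zeta\|$ by (5), and note that $G(a\wedge b)\le G(a)$ by (4). The pair defining $\tau_j$ is $J$-free. For that pair, $|X-X'|_i=0$ when $i\le j$, and $\mathbb E|X-X'|_i\le2\sqrt{N_i/m}$ for all $i$ by (3). ∎

Recording the exact counts would cost about $N_J\log(m/N_J)$ nats. The next construction removes the logarithm.

**Lemma A.4 (Labels).** *For each $J$ there is a function $T$ of the level-$J$ counts with at most $e^{6N_J}$ values, constant if $J=0$, with the following property. Let $S,S'$ each have the law of $T$ under $P$, with $\Pr(S\ne S')\le e^{-2N_J}$. Given $S,S'$, draw $X\sim P(\cdot\mid T=S)$ and $Y\sim P(\cdot\mid T=S')$ independently. Then*
$$2\sum_{i=1}^Jd_i\,\mathbb E|X-Y|_i\le10\rho_J,\qquad\mathbb EW(X,Y)\le\tau_J+10\rho_J.$$

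*Proof.* Write $N=N_J$ and $u=\sqrt{N/m}$. Users with $|X-\mu|_J>3u$ receive one exceptional label, which has probability at most $e^{-2N}$ by (3). Any other user is labelled by the integers
$$\big\lfloor(X-\mu)(Q)/h_i\big\rfloor,\qquad Q\in\mathcal Q_i,\quad1\le i\le J,\qquad h_i=4^{i-J}u/N_i.$$

At level $i$ their absolute values sum to at most $3u/h_i+N_i\le B_iN_i$, where $B_i=4^{J-i+1}$. The number of such vectors is at most $2^{N_i}\binom{B_iN_i+N_i}{N_i}\le(4eB_i)^{N_i}$. Since $N_i\le4^{i-J}N$, the logarithm of the number of ordinary labels is at most
$$N\sum_{r\ge0}4^{-r}\log(16e\cdot4^r)<5.7N.$$
This proves the bound on the number of labels.

Let $E$ be the event that $S\ne S'$ or $S$ is exceptional, so $\Pr(E)\le2e^{-2N}$. Outside $E$ we have $|X-Y|_i\le N_ih_i=4^{i-J}u$. Both users have law $P$, so (3) and Cauchy–Schwarz give $\mathbb E[|X-Y|_i\mathbf 1_E]\le2\sqrt2\,ue^{-N}$. Hence
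$$\sum_{i=1}^Jd_i\,\mathbb E|X-Y|_i\le d_Ju\big(2+2\sqrt2\cdot2^Je^{-N}\big)\le5\rho_J.$$
The pair is $J$-free because $T$ depends only on the counts. Lemma A.3 gives the last claim. ∎

Given $R\ge1$, let $J(R)$ be the largest $J\ge1$ with $10N_J\le R-1$, or $0$ if there is none. For $J=J(R)$ we have $R<11N_{J+1}<N_{J+3}$, so $j(R)-2\le J\le j(R)$. There are at most $e^R$ labels at this level. By (9) and (2),
$$\tau_{J}+10\rho_{J}\le\tau(R)+18\rho(R). \tag{10}$$

**Proof of Theorem 3.3.** The first inequality follows like (8), using the statement about maxima in Lemma A.1. The second holds because every coupling sends $X$ to some $X_i$.

For the third, take $J=J(R)$. Let $p$ be the law of $T$, and let $\hat p$ be the empirical law of the training labels. Draw $(S,S')$ from a maximal coupling of $p$ and $\hat p$. Then draw $X\sim P(\cdot\mid T=S)$, and choose $Y$ uniformly among the training users with label $S'$. Given $\mathcal D$, this couples $P$ with $\hat P^n$, so $\mathsf D_n\le\mathbb EW(X,Y)$.

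Now condition only on the training labels and on $S,S'$. Then $Y$ has law $P(\cdot\mid T=S')$ and is independent of $X$. The unconditional law of $S'$ is $p$. If $J=0$, then $S=S'$. Otherwise $n\ge e^{10N_J}$, and
$$\Pr(S\ne S')=\mathbb E\,d_{\rm TV}(p,\hat p)\le\sqrt{e^{6N_J}/n}\le e^{-2N_J}.$$
Lemma A.4 and (10) finish the proof. ∎

**Proof of Corollary 3.4.** The product coupling gives $\mathsf D_n\le\tau_0$. By (9) and (2),
$$\tau_0\le\tau(R)+14\rho(R)\qquad(k\ge3,\ R\ge1). \tag{11}$$
Theorem 3.3 now gives the first claim. Lemma A.2 at level $j(t)$, with (2) and (11), gives the tail bound.

If $\mu$ is not singular, it dominates a measure of mass $v>0$ and density at most $1$. Choose $r$ with $m(2r)^k=v/2$. At least $v/2$ of the mass of $\mu$ lies at distance at least $r$ from any given $m$ points. By Jensen's inequality, $\tau_0\ge\mathbb EW(X,\mu)\ge rv/2=c_\mu m^{-1/k}$. Therefore $\rho(R)/\tau_0=O((R/m)^{1/2-1/k})\to0$. ∎

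**Proof of Proposition 3.7.** Fix $\mu$ and $y\in\Omega$, and let $j=j(R)$. For independent $X,X'\sim P_\mu$, the triangle inequality gives
$$\Pr(W(X,y)<r)^2\le\Pr(W(X,X')<2r).$$
By Lemma A.2, the variable $(\tau_j/2-3\rho_j/2-W(X,y))_+$ satisfies the hypothesis of Lemma A.1 with $\kappa=2\sqrt2\,d_j/\sqrt m$. So the mean distance from $X$ to the support of $P'$ is at least $\tau_\mu(R)/2-14\rho(R)$. Integrate over $\mu$. ∎

### A.3 Proof of the Planar Asymptotics

Let $k=2$ and $\mu=\lambda$. For independent uniform points of the square, put $z_\ell=\sum_{i\le\ell}(\delta_{x_i}-\lambda)$, and let $z'_\ell$ be an independent copy. By (1),
$$\mathbb E\|z_\ell\|\sim M_\ell:=c_*\sqrt{\ell\log\ell}.$$
The first two lemmas concern a single pair of clouds. Gaussian replacement [3, 9] and comparison of boundary conditions [2, 4, 10] are established ideas in random matching, and we prove the forms that we need.

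**Lemma A.5.** *One can couple $z_\ell$ with a centred finite-dimensional Gaussian signed measure $\Gamma_\ell$ of mass zero so that $\mathbb E\|z_\ell-\Gamma_\ell\|=o(M_\ell)$. In particular, $\mathbb E\|z_\ell-z'_\ell\|\sim\sqrt2M_\ell$.*

*Proof.* Replacing the number of points by a Poisson variable of mean $\ell$ costs $O(\sqrt\ell)$ in expected norm. Divide the square into $L^2$ equal squares $B$, with $L=\lceil\sqrt\ell/(\log\ell)^{1/4}\rceil$, and let $\lambda_B$ be the uniform law on $B$. Spreading each point over its square costs $O(\ell/L)=o(M_\ell)$. Since $\sum_B(\lambda_B-\lambda)=0$, the resulting measure is
$$\sum_B(n_B-K)(\lambda_B-\lambda),$$
where the $n_B$ are independent Poisson variables of mean $K=\ell/L^2\to\infty$.

By the central limit theorem and equality of second moments, we can couple each $n_B$ with a standard normal $g_B$, independently over $B$, so that $e_B=n_B-K-\sqrt Kg_B$ has variance $o(K)$. Set $\Gamma_\ell=\sqrt K\sum_Bg_B(\lambda_B-\lambda)$.

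Let $(\varphi_p)_{p\in\mathbb N_0^2}$ be the orthonormal cosine basis, so $|\varphi_p|\le2$. A 1-Lipschitz function has $\|\nabla f\|_{L^2}\le1$. For $\nu$ with mass zero and a square-integrable density, it follows that
$$\|\nu\|^2\le\|\nu\|_{H^{-1}}^2:=\sum_{p\ne0}\frac{(\int\varphi_p\,d\nu)^2}{\pi^2|p|^2}.$$
For $\nu=\lambda_B-\lambda$, the terms with $|p|\le L$ sum to $O(\log L)$. The other terms sum to $O(1)$ by Parseval's identity. The $e_B$ are independent and centred, so
$$\mathbb E\Big\|\sum_Be_B(\lambda_B-\lambda)\Big\|_{H^{-1}}^2=o(K)\,L^2\log L=o(M_\ell^2).$$
The last claim follows because $\Gamma_\ell-\Gamma'_\ell$ has the law of $\sqrt2\,\Gamma_\ell$. ∎

Let $\|\nu\|_{(\eta)}$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$ with $|f|\le\eta$.

**Lemma A.6.** *For each fixed $\eta>0$, $\mathbb E\|z_\ell-z'_\ell\|_{(\eta)}\sim\sqrt2M_\ell$.*

*Proof.* Only the lower bound needs proof. Write $\xi=z_\ell-z'_\ell$ and $H=\mathbb E\|\xi\|$. Fix a finite $\eta$-net of the square, and let $V$ be the space of measures of mass zero on the net.

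By the Hahn–Banach theorem, there is a functional $\Phi$ of norm at most one that vanishes on $V$ and has $\Phi(\xi)=\operatorname{dist}(\xi,V)$. For a net point $x_0$, the function $f(x)=\Phi(\delta_x-\delta_{x_0})$ is 1-Lipschitz and vanishes on the net, so $|f|\le\eta$. Since $\xi$ is finitely supported, $\int f\,d\xi=\Phi(\xi)$. Thus $\|\xi\|_{(\eta)}\ge\operatorname{dist}(\xi,V)$.

Fix $s>0$. For each deterministic $\beta\in V$, (4) gives $\mathbb E\|\xi-\beta\|\ge H$. Bounded differences then gives
$$\Pr\big(\|\xi-\beta\|<(1-s)H\big)\le\exp(-s^2H^2/2\ell)\to0.$$
Similarly, $\|\xi\|\le2H$ with probability tending to one. In that case a nearest point of $V$ has norm at most $4H$. The ball of radius $4H$ in $V$ has an $sH$-net whose size does not depend on $\ell$. By a union bound, $\operatorname{dist}(\xi,V)\ge(1-2s)H$ with probability tending to one. Let $s\to0$. ∎

**Lemma A.7.** *Suppose $m/N_j\to\infty$, and write $\sigma=\sigma(N_j)$. Let $a$ be the level-$j$ counts of $X\sim P$, and let $\bar X=\sum_{Q\in\mathcal Q_j}X(Q)\lambda_Q$. Then:*

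1. *$\tau_j\sim\sqrt2\,\sigma$.*
2. *$\mathbb EW(X,\bar X)\sim\sigma$.*
3. *Uniformly in $a$ and $y\in\Omega$, $\ \mathbb E[W(X,y)\mid a]\ge(1-o(1))\sigma-d_j|X-\lambda|_j$.*

*Proof.* Put $N=N_j$ and $\ell=\lfloor m/N\rfloor$, and let $c$ be the count vector with every entry equal to $\ell$. We have $N2^{-j}M_\ell\sim m\sigma$. Also,
$$\frac{d_j}m\sum_Q|a_Q-\ell|\le d_j|X-\lambda|_j+\frac{d_jN}m. \tag{12}$$
The last term and the mean of the first term on the right are $O(m^{-1/2})=o(\sigma)$. By (6), $\tau_j=G(c)+o(\sigma)$.

The triangle inequality over cells and Lemma A.5 give $G(c)\le(\sqrt2+o(1))\sigma$.

For the reverse bound, fix $\eta\in(0,1/2)$ and take in each cell the concentric square of side $(1-2\eta)2^{-j}$. Keep the pairs $(x_{Q,i},y_{Q,i})$ with both points in this inner square. Given which pairs are kept, their sum is symmetric and independent of the rest. By (4), discarding the rest does not increase the expected norm. The kept points are uniform on the inner squares, and the number of kept pairs in each cell is $\ell'\sim\mathrm{Bin}(\ell,(1-2\eta)^4)$.

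Distinct inner squares are at least $2\eta2^{-j}$ apart. So any 1-Lipschitz functions on them that are bounded by $\eta2^{-j}$ form a 1-Lipschitz function on their union, which extends to the whole square. Rescaling, Lemma A.6 and the law of large numbers for $\ell'$ give
$$G(c)\ge\frac{N(1-2\eta)2^{-j}}m\,\mathbb E\|z_{\ell'}-z'_{\ell'}\|_{(\eta)}\ge\big((1-2\eta)^3\sqrt2-o(1)\big)\sigma.$$
Letting $\eta\to0$ proves part 1.

For a count vector $b$, put $Z_b=\sum_Q\sum_{i\le b_Q}(\delta_{x_{Q,i}}-\lambda_Q)$. Apply Lemma A.5 independently in each cell. This gives a centred Gaussian $\Gamma$ with $\mathbb E\|Z_c-\Gamma\|=o(m\sigma)$. Since $\xi_c$ is the difference of two independent copies of $Z_c$, we have
$$mG(c)=\sqrt2\,\mathbb E\|\Gamma\|+o(m\sigma).$$
Hence $\mathbb E\|\Gamma\|\sim m\sigma$.

Given $a$, the measure $m(X-\bar X)$ has the law of $Z_a$, and $\|Z_a-Z_c\|/m$ is bounded by (12). This proves part 2.

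For part 3, write $m(X-y)=Z_a+\beta$, where $\beta=m(\bar X-y)$ is deterministic given $a$. Replace $Z_a$ by $Z_c$ using (12), and then by $\Gamma$. By (4), $\mathbb E\|\Gamma+\beta\|\ge\mathbb E\|\Gamma\|$. None of the errors depends on $y$. ∎

**Proof of Theorem 3.5.** Since $R/4<N_{j(R)}\le R$, Lemma A.7 gives $\tau(R)\sim\sqrt2\,\sigma(R)$. Theorem 3.3 yields the first claim.

For $0<\alpha<1$ we also get $\tau(m^\alpha)\sim\sqrt{1-\alpha}\;\tau_0$. If $\alpha<1-\theta^2$, Lemma A.2 with $t=m^\alpha$ and $j=j(t)$ gives $\Pr(W\le\theta\tau_0)\le3e^{-m^\alpha}$ for large $m$.

If $\alpha>1-\theta^2$, take $n=\lceil e^{m^\alpha}\rceil$. A union bound, Markov's inequality and Theorem 3.3 give
$$n\Pr(W\le\theta\tau_0)\ge\Pr\Big(\min_iW(X,X_i)\le\theta\tau_0\Big)\ge1-\frac{\sqrt{1-\alpha}}\theta-o(1).$$
The right side is bounded away from zero. Let $\alpha\to1-\theta^2$ from both sides. ∎

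### A.4 Proof of the Rate at All Sample Sizes

**Proof of Theorem 3.6.** Constants here depend only on $k$. An optimal coupling of two users can be taken to be a permutation. A union bound over permutations and Markov's inequality give, for $y\in\Omega$,
$$\Pr(W(X,y)\le r)\le m!\,e^m\Big(\int_{\mathbb R^k}e^{-|x|/r}dx\Big)^m\le(Cmr^k)^m. \tag{13}$$
For $r=(2Cm)^{-1/k}n^{-1/(mk)}$, the $r$-balls around the training users have total $P$-mass at most $1/2$. Therefore $\mathsf D_n\ge r/2$.

For the upper bound, partition $\Omega$ by level-$j$ counts. These partitions are nested, their classes have diameter at most $d_j$, and the number of classes is
$$L_j=\binom{N_j+m-1}m\le\big(2e\max(1,N_j/m)\big)^m.$$
This count and (13) also show that the dimension $d^*$ of [11, 16] equals $mk$. Telescoping on $\Omega$, with one representative in each class, gives for any $J$
$$\mathsf D_n\le2d_J+\sum_{j=1}^Jd_{j-1}\sqrt{L_j/n}.$$

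Suppose first that $\log n\ge8m$, and take the largest $J$ with $2eN_J\le mn^{1/m}$. Then $d_J\le Cm^{-1/k}n^{-1/(mk)}$. Since $mk\ge4$,
$$\sqrt{L_j/n}\le(2e)^{m/2}n^{-1/2}+(N_j/N_J)^{m/2}\le e^{-m}n^{-1/(mk)}+4^{j-J}.$$
Summing gives $\mathsf D_n\le Cm^{-1/k}n^{-1/(mk)}$, as required.

Now suppose that $\log n<8m$, so $n^{-1/(mk)}\asymp1$. We use $\tau_j\le d_j$. For $k\ge3$, (11) gives
$$\mathsf D_n\le\tau_0\le\tau(m)+14\rho(m)\le Cm^{-1/k}.$$
For $k=2$, Theorem 3.5 gives both bounds when $m/R$ exceeds a large absolute constant. Otherwise $\log(2+m/R)\asymp1$, and Theorem 3.3 gives $\mathsf D_n\le d_{j(R)}+18\rho(R)\le Cm^{-1/2}$. ∎

### A.5 Proof of the Trade-off

**Proof of Theorem 4.2.**

*Part 1.* The lower bound follows from (8). For the upper bound, encode $X$ by its label $T$ at level $J(R)$ and draw $Y\sim P(\cdot\mid T)$. This is the conditional sampling decoder of [5, 17]. Then $Y\sim P$ and $I(X;Y)\le R$. Lemma A.4 and (10) bound the loss.

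*A splitting inequality.* Let $(X,Y)$ be admissible for $\mathsf L^*(R,\varepsilon)$. Given $Y$, draw $\tilde Y\sim P$ by a maximal coupling, conditionally independently of $X$. Then $I(X;\tilde Y)\le R$ and $\Pr(Y=\tilde Y)\ge1-\varepsilon$. Splitting according to whether $Y=\tilde Y$ gives, for any numbers $u\ge v$,
$$\mathbb EW(X,Y)\ge(1-\varepsilon)u+\varepsilon v-\mathbb E\big(u-W(X,\tilde Y)\big)_+-\mathbb E\big(v-W(X,Y)\big)_+. \tag{14}$$
Below, $j=j(R)$, $a$ is the level-$j$ count vector of $X$, and $g(a,y)=\mathbb E[W(X,y)\mid a]$ for deterministic $y$.

*Part 2.* For the upper bound, ignore $X$. Output the best constant recommendation with probability $\varepsilon$, and an independent user otherwise.

For the lower bound, use (14) with $u=\tau_0$ and $v=\tau^\circ$. The first error term is at most $35\rho(R)$ by (8) and (11).

To bound the second, realize two count vectors $a,b$ with the same points $x_{Q,i}$. The difference of the two clouds has one sign on each cell, so (5) bounds $|g(a,y)-g(b,y)|$. Average over $b$, the counts of an independent user $X'$. For every $y\in\Omega$ we obtain
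$$g(a,y)\ge\tau^\circ-\phi(X),\qquad\phi(X)=2\sum_{i=1}^jd_i\,\mathbb E_{X'}|X-X'|_i.$$
By (2) and (3), $\mathbb E\phi(X)\le14\rho(R)$.

Under $P\otimes\mathrm{Law}(Y)$, bounded differences shows that $(g(a,Y)-W(X,Y))_+$ satisfies the hypothesis of Lemma A.1 with $\kappa=d_j/\sqrt m$. Its mean under the joint law is therefore at most $4.4\rho(R)$. The second error term is at most $19\rho(R)$, and the total is at most $54\rho(R)$.

*Part 3, lower bound.* Write $\sigma=\sigma(R)$, and use (14) with $u=\sqrt2\sigma$ and $v=\sigma$. The first error term is $o(\sigma)$ by (8) and Lemma A.7(1).

Lemma A.7(3), (3) and bounded differences given $a$ show that, uniformly in $y$ and $t>0$,
$$\Pr\Big(W(X,y)<(1-o(1))\sigma-\rho_j-3d_j\sqrt{t/m}\Big)\le2e^{-t}.$$
Apply Lemma A.1 with reference law $P\otimes\mathrm{Law}(Y)$. The second error term is then $o(\sigma)+O(m^{-1/2})=o(\sigma)$. Neither estimate depends on $\varepsilon$.

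*Part 3, upper bound.* Let $Y$ be the output from part 1, whose loss is at most $(\sqrt2+o(1))\sigma$. Form $\bar X$ and $\bar Y$ at level $J=J(R)$, and note that $\sigma(N_J)\sim\sigma$. By Lemma A.7(2), (5) and Lemma A.4,
$$\mathbb EW(X,\bar Y)\le\mathbb EW(X,\bar X)+10\rho_J=(1+o(1))\sigma.$$

Next we round $\bar Y$ to a user $Y^\circ\in\Omega$. Move its mass to the centres of a grid of $\lceil\sqrt m\rceil^2$ squares. Visit the centres along a path through adjacent squares. At each centre, leave the largest available multiple of $1/m$ and carry the remainder forward. There are $O(m)$ steps, each moving mass less than $1/m$ a distance $O(m^{-1/2})$. Nothing remains at the end, since the total mass is one. Hence $W(\bar Y,Y^\circ)=O(m^{-1/2})=o(\sigma)$.

Using an independent coin, output $Y^\circ$ with probability $\varepsilon$ and $Y$ otherwise. The output depends on $X$ only through $T$, so its rate is at most $R$. Its law is within $\varepsilon$ of $P$ in total variation, and its loss is at most $\big(\sqrt2(1-\varepsilon)+\varepsilon+o(1)\big)\sigma$. ∎
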